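# A sharp 3/π limit on slow negative feedback in sigmoidal neurons with monophasic filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-triggered negative feedback can turn a low-pass neuron into a resonator. In the linearized theory, the effective receptive field exists up to a critical coupling $g_c$, where it diverges. A receptive-field description presupposes, however, that the stimulus determines the response. Here we ask how close to $g_c$ this can hold for all stimuli. We consider the deterministic ("perfect feedback") model with a sigmoidal nonlinearity and a nonnegative intrinsic filter of finite duration. For every such filter, once feedback is sufficiently slow, each coupling $g\ge(3/\pi)g_c$ admits a periodic stimulus with two different periodic responses. The constant $3/\pi$ is optimal. For some filters uniqueness is lost although $g_c$ is infinite. The proof rests on a new inequality for scalar delay equations: among all nonnegative delay kernels, the relative gap between the stability thresholds for varying and for constant gain is smallest for a single delay, where they take the classical values $3/2$ and $\pi/2$.

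**Keywords:** Receptive field · Adaptation · Feedback · Resonance · Distributed delay

## 1 Introduction

Sensory neurons adapt to their own activity. Each spike recruits currents that oppose further firing, and these currents often outlast the time over which the cell integrates its input [1]. Urdapilleta and Samengo [2] showed how such feedback converts a monophasic intrinsic filter into a band-pass effective filter. As the coupling grows, a resonance appears and eventually diverges. For neurons with a sigmoidal nonlinearity, they observed that a reduced slope acts as a reduced coupling, and argued that saturation protects the cell from instability.

Saturation does keep the firing rate bounded. But a strong stimulus sweeps the cell through regions of different slope, and a loop that is stable at every fixed gain may become unstable when the gain varies. Nonlinear feedback has been invoked, for example, to explain period doubling in flicker vision [3]. If one stimulus admits several responses, no receptive field of any order can predict all of them. It is therefore natural to ask how much of the linearly stable range is free from this problem.

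The answer is classical for a loop with one delay and no leak, $y'(t)=-k\,y(t-\tau)$. A constant gain is stable for $k\tau<\pi/2$. A varying gain is guaranteed to be stable only up to $k\tau=3/2$ [4, 5]; see [6] for the history. Both constants extend to several delays as sufficient conditions on the mean delay [7–9]. Such results bound each threshold from below, and do not compare the two. The closest work is that of Malygina and Chudinov [10]. They showed that the stability of a whole family of equations with variable delays is decided by one solution of an autonomous test equation, and they computed the resulting regions for families with few parameters. To our knowledge, no universal gap between the two thresholds has been established.

In this work we prove that the ratio of the thresholds never exceeds $3/\pi$, whatever the nonnegative kernel. We then transfer this inequality to the neuron of [2] with slow feedback, and show by examples that neither the constant nor the restriction to slow feedback can be removed.

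## 2 Results

### 2.1 Theoretical description

We use the linear-nonlinear model with perfect feedback of [2]. The firing rate $r$ and the feedback signal $x$ obey

$$
r=f(q),\qquad q=h_0+h*(s-g\,x),\qquad x'=-a\,x+r, \tag{1}
$$

where $s$ is the stimulus, $g>0$ is the coupling, and $a=1/\tau_{\rm d}$ is the inverse feedback time constant. We make two assumptions.

- The filter is *monophasic*: $h\ge0$ is integrable, vanishes outside $[0,\tau_{\rm m}]$, and has $H=\int h>0$.
- The nonlinearity is *sigmoidal*: $f\ge0$ is bounded, nondecreasing and $C^1$, with $0<\kappa=\sup f'<\infty$.

Stimuli are bounded continuous functions on $\mathbb R$. A *response* is a solution of Eq. (1) that is bounded on $\mathbb R$. One always exists, as a subsequential limit of solutions started in the remote past. Different responses have different firing rates, since $r$ determines $x$. We call the neuron *reliable* if every stimulus has exactly one response. This is the uniqueness requirement in the theory of convergent systems [11].

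Write $\hat h(\omega)=\int h(\tau)e^{-i\omega\tau}d\tau$. Linearization at an operation point $q_0$ gives the effective filter [2]

$$
\hat\chi^{\rm fb}(\omega)=\frac{(i\omega+a)\,\hat h(\omega)}{i\omega+a+g f'(q_0)\,\hat h(\omega)} . \tag{2}
$$

The *critical coupling* $g_c$ is the least $g$ for which $i\omega+a+g\kappa\hat h(\omega)$ vanishes at a real frequency $\omega_c$. If there is none, $g_c=\infty$. For $g<g_c$, every operation point is linearly stable.

### 2.2 Reliability is lost before the resonance diverges

**Theorem 1.** *Let $f$ be sigmoidal.*

*(i) For every monophasic filter there is a time $\tau_*$ with the following property. If $\tau_{\rm d}>\tau_*$ and $g\ge(3/\pi)g_c$, then some periodic stimulus has two different periodic responses, one of them linearly unstable.*

*(ii) For every $\gamma<3/\pi$ there is a monophasic filter such that, for all large $\tau_{\rm d}$, the coupling $g_c$ is finite and the neuron is reliable for every $g\le\gamma g_c$.*

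*(iii) There is a monophasic filter with $g_c=\infty$ for every $\tau_{\rm d}$, for which the neuron is unreliable whenever $g$ and $\tau_{\rm d}$ are large enough.*

Part (i) limits the resonance. At the critical frequency, Eq. (2) gives $\hat\chi^{\rm fb}/\hat h=[1-gf'(q_0)/(g_c\kappa)]^{-1}$, which the linearized theory allows to be arbitrarily large. A reliable neuron with $\tau_{\rm d}>\tau_*$ and finite $g_c$ satisfies instead

$$
\left|\frac{\hat\chi^{\rm fb}(\omega_c)}{\hat h(\omega_c)}\right|<\frac{\pi}{\pi-3}\approx22.2 \tag{3}
$$

at every operation point. By part (ii), this constant is also optimal.

### 2.3 The overshoot of a feedback loop

Let $\mu$ be a nonnegative measure with compact support in $[0,\infty)$ and finite mass $m>0$. Consider a loop without leak, released from a constant state:

$$
y'(t)=-\int y(t-\tau)\,d\mu(\tau)\quad(t>0),\qquad y(t)=1\quad(t\le0). \tag{4}
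$$

The solution decreases until the first positive zero $T$ of $y'$. We define the *overshoot* as $\theta(\mu)=-y(T)$. If there is no such zero, $y$ decreases to $0$, and we set $T=\infty$ and $\theta=0$. Appendix A shows that

$$
\theta\text{ cannot decrease if mass is moved to longer delays, or if }\mu\text{ is scaled up.} \tag{5}
$$

Equation (4) is a test equation in the sense of [4, 10]. The next statement adapts that known method to the neuron, and is also proved in Appendix A.

**Proposition.** *Let $d\mu=g\kappa\,e^{a\tau}h(\tau)\,d\tau$.*

*(a) If $\theta(\mu)\le1$, the neuron is reliable.*

*(b) If $\theta(\mu)>e^{3a\tau_{\rm m}}$, some periodic stimulus has two different periodic responses, one of them linearly unstable.*

The stimulus in (b) alternates between the steep and the flat parts of $f$. On the steep part, a perturbation reverses sign and overshoots. On the flat part it is stored until the filter has forgotten its earlier values.

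### 2.4 A sharp inequality between overshoot and resonance

The overshoot is a property of a transient, whereas the resonance is a condition at one frequency. Our main mathematical result connects them.

**Theorem 2.** *Suppose that, for some $\omega>0$,*

$$
\int\cos\omega\tau\,d\mu\le0,\qquad \int\sin\omega\tau\,d\mu\ge\frac3\pi\,\omega . \tag{6}
$$

*Then $\theta(\mu)\ge1$. Equality holds if and only if $\mu$ is a single atom of mass $3\omega/\pi$ at the delay $\pi/(2\omega)$.*

In particular, if $y'=-\mu*y$ has a sinusoidal solution, then the weaker loop $(3/\pi)\mu$ already overshoots by at least 100%. The kernel may have any number of delays and any shape.

The proof is given in Appendix B. Its idea is that a sinusoidal solution at a slightly higher gain would force the last part of the transient to be tightly concentrated in phase. Positivity of the kernel limits this concentration, and a single delay reaches the limit exactly.

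### 2.5 Application to monophasic filters

We now prove Theorem 1.

**Arbitrary filters.** Let $K_0$ be the infimum of all $K>0$ for which some $\omega>0$ satisfies

$$
\int h\cos\omega\tau\,d\tau\le0,\qquad K\int h\sin\omega\tau\,d\tau\ge\omega .
$$

The real and imaginary parts of the equation defining $g_c$ show that $\kappa g_c\ge K_0$ for every $\tau_{\rm d}$. If $K_0=\infty$, there is nothing to prove. Otherwise the infimum is attained, because the admissible frequencies lie in $[\pi/(2\tau_{\rm m}),KH]$.

The measure $(3/\pi)K_0h\,d\tau$ is not an atom, so its overshoot exceeds $1$ by Theorem 2. Choose $t<T$ with $y(t)<-1$. On $[0,t]$, both $y$ and $y'$ depend continuously on the kernel in $L^1$. Hence the overshoot of $(3/\pi)K_0e^{a\tau}h\,d\tau$ exceeds $e^{3a\tau_{\rm m}}$ for all small $a$. By (5), part (b) of the Proposition then applies whenever

$$
g\kappa\ge(3/\pi)K_0 . \tag{7}
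$$

This proves (i).

**Narrow filters.** Let $h=1/(2\delta)$ on $[1-\delta,1+\delta]$, with $0<\delta<1$, and write $\operatorname{sinc}u=(\sin u)/u$. A single delay with mass times delay equal to $3/2$ has $\theta=1$. By (5) and the Proposition, the neuron is reliable if

$$
g\kappa\,(1+\delta)\,e^{a(1+\delta)}\le 3/2 .
$$

On the other hand, $\hat h(\omega)=e^{-i\omega}\operatorname{sinc}\omega\delta$. Taking $\omega\in(\pi/2,\pi)$ with $\omega\cot\omega=-a$ gives

$$
\kappa g_c\le\frac{\sqrt{\omega^2+a^2}}{\operatorname{sinc}\omega\delta}. \tag{8}
$$

The right-hand side tends to $\pi/2$ as $a,\delta\to0$, which proves (ii).

The same filter shows why feedback must be slow. By contraction in the supremum norm, every neuron with $g\kappa H<a$ is reliable. By Eq. (8), this range covers a fraction of $(0,g_c)$ that tends to $1$ as $a\to\infty$ and $\delta\to0$.

**A triangular filter.** Let $h(\tau)=1-\tau$ on $[0,1]$. Then $\operatorname{Re}\hat h=(1-\cos\omega)/\omega^2\ge0$, so $g_c=\infty$ for every $a>0$. At $\omega=2\pi$ the cosine integral vanishes and the sine integral equals $1/(2\pi)$. Thus $K_0\le4\pi^2$. By Eq. (7), for large $\tau_{\rm d}$ the neuron is unreliable whenever $g\kappa\ge12\pi$. This proves (iii).

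## 3 Discussion and conclusions

We have determined how far the linearized theory of [2] can be promoted to a description valid for all stimuli. For a fixed monophasic filter and sufficiently slow feedback, the promotion fails by the time the coupling reaches $3/\pi$ of its critical value. Sharply timed filters approach this limit. Broad filters can fail much earlier, even when the linearized theory predicts no instability at all.

The classical gap between $3/2$ and $\pi/2$ is thus the narrowest that a nonnegative kernel can produce. At a fixed mean delay, spreading the delays can only raise the two thresholds [7–9]. Theorem 2 shows that it also always lowers their ratio.

These results concern perfect feedback, and the time $\tau_*$ depends on the filter. Equation (3) bounds the amplification only at the critical frequency. The stimuli that we construct reach the flat part of the nonlinearity, so Eq. (2) remains valid for weak stimuli near a stable operation point. Finally, we have not shown that the second periodic response is attracting.

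## Appendix A

### Properties of the overshoot

Set $X=-y'/m$ on $[0,T)$, and $X=0$ elsewhere. Then $X(0)=1$, and $X'=-\mu*X$ on $(0,T)$. Hence $X(t)=\mathbb P(\ell>t)$ for $t\ge0$, where $\ell$ is a random variable with values in $[0,T]$. We split $\mu*X$ at time $T$:

$$
\mu*X=p+\rho,\qquad p=(\mu*X)1_{[0,T]},\qquad\rho=(\mu*X)1_{(T,\infty)} . \tag{A1}
$$

The function $p$ is the density of $\ell$. Since $m\int X=1+\theta$ and $X\le1$,

$$
L:=\mathbb E\ell=\frac{1+\theta}{m},\qquad\int\rho=\theta,\qquad p(t)\le\mu([0,t]). \tag{A2}
$$

**Lemma 1.** *Let $z\le1$ be Lipschitz and nondecreasing on $[0,\infty)$, with $z'(u)\le\int z(u+\tau)\,d\mu$ almost everywhere. Then $-z(0)\le\int z\rho\le\theta$.*

*Proof.* By Eq. (A1),

$$
\mathbb Ez(\ell)-z(0)=\int Xz'\le\int z\,(\mu*X)=\mathbb Ez(\ell)+\int z\rho .\qquad\square
$$

If $T<\infty$, the function $z(u)=y(T-u)$ satisfies these hypotheses, with $z(0)=-\theta$ and $\int z(u+\tau)d\mu\ge0$. It still satisfies them after mass is moved to longer delays or $\mu$ is scaled up. This proves (5).

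We also need a tail bound. For $t+u<T$, the function $u\mapsto X(t+u)$ solves the same equation as $X$, with an additional nonpositive forcing from times before $t$. Variation of constants gives $X(t+u)\le X(t)X(u)$, the "new better than used" property [12]. Integrating in $u$, we find that $M(t)=\int_t^\infty X$ satisfies $M\le-LM'$. Therefore

$$
M(t)\le L\,e^{-t/L}. \tag{A3}
$$

### Proof of the Proposition

**(a)** The difference $\xi$ of two responses satisfies

$$
\xi'=-a\xi-g\,k(t)\,h*\xi,\qquad0\le k(t)\le\kappa . \tag{A4}
$$

Thus $\zeta=e^{at}\xi$ obeys $\zeta'=-(k/\kappa)\,\mu*\zeta$ and tends to $0$ as $t\to-\infty$. Suppose that $\zeta\not\equiv0$. After multiplying by a constant, we may assume that $|\zeta|$ first reaches $1$ at a time $t_*$, with $\zeta(t_*)=-1$. Then $(\mu*\zeta)(t_*)\ge0$, since otherwise $\zeta$ would be nondecreasing just before $t_*$.

Put $z(u)=\max_{[t_*-u,\,t_*]}\zeta$, so that $z(0)=-1$ and $z<1$. Almost everywhere,

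$$
z'(u)\le\max\{0,(\mu*\zeta)(t_*-u)\}\le\int z(u+\tau)\,d\mu .
$$

The last step uses $z(u+\tau)\ge\max\{\zeta(t_*-\tau),\zeta(t_*-u-\tau)\}$. Lemma 1 gives $1\le\int z\rho<\theta$, contrary to the hypothesis.

**(b)** If $T>\tau_{\rm m}$, the masses of $\rho$ and $p$ satisfy

$$
\theta\le m\,\tau_{\rm m}X(T-\tau_{\rm m}),\qquad 1\ge m\,(T-\tau_{\rm m})X(T-\tau_{\rm m}).
$$

So $\theta>1$ implies $T<2\tau_{\rm m}$. The function $\hat h$ is entire and $\hat h(0)\neq0$. We can therefore choose $P\in(T+\tau_{\rm m},3\tau_{\rm m})$ with $\hat h(2\pi n/P)\ne0$ for all integers $n$.

Consider Eq. (A4) with the $P$-periodic gain $k_0$ equal to $\kappa$ on $[0,T]$ and to $0$ on $(T,P)$. The second phase lasts longer than $\tau_{\rm m}$, so the period map on $C[-\tau_{\rm m},0]$ has its range spanned by $e^{-at}$. By Eq. (4), it multiplies this function by $-\theta e^{-aP}<-1$.

Since $f$ is bounded, $\inf f'=0$. Fejér sums of suitable square waves give $P$-periodic trigonometric polynomials $q$ with $f'(q)$ arbitrarily close to $k_0$ in $L^1(0,P)$. By Gronwall's inequality, the period map is norm-continuous in the gain. For a suitable $q$, it thus has one simple eigenvalue below $-1$, and the rest of its spectrum lies inside the unit disc.

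Let $I$ be the trigonometric polynomial with $h_0+h*I=q$. Let $x$ be the periodic solution of $x'=-ax+f(q)$, and set $s=I+gx$. Then $x$ is a linearly unstable periodic response to $s$.

To find a second response we use the Leray–Schauder theory [13]. A completely continuous map of a closed ball into its interior has total fixed-point index $1$. A fixed point whose derivative does not have the eigenvalue $1$ has index $(-1)^n$, where $n$ counts the eigenvalues in $(1,\infty)$ with multiplicity.

The time-$2P$ map of Eq. (1) is $C^1$ and completely continuous, because $2P>\tau_{\rm m}$. It maps a large ball into its interior, because $a>0$ and $f$ is bounded. The fixed point given by $x$ has $n=1$ and index $-1$. Hence there is another fixed point, which gives another periodic response. $\square$

## Appendix B

Here we prove Theorem 2. Rescale time so that $\omega=1$, and set

$$
c=3/\pi=\operatorname{sinc}(\pi/6),\qquad\varepsilon=1-c=0.04507\ldots
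$$

### Reduction to delays in $[0,\pi]$

Reduce every delay modulo $2\pi$, and then replace it by $\min(\tau,\vartheta)$, with $\vartheta\in[\pi/2,\pi]$. This does not decrease $\int\sin\tau\,d\mu$. The cosine integral is continuous in $\vartheta$, nonpositive at $\pi$ and nonnegative at $\pi/2$. Choose $\vartheta$ so that it vanishes, and scale the measure down until

$$
\operatorname{supp}\mu\subset[0,\pi],\qquad\int e^{i\tau}d\mu=ic . \tag{B1}
$$

By (5), none of these steps increases $\theta$.

Now $m\ge c$, with equality only for an atom at $\pi/2$. For that atom, $\ell$ is uniform on $[\pi/2,5\pi/6]$, so $\theta=1$ by Eq. (A2).

Suppose that a different measure reduces to this atom. It then has mass at least $c$ and support in $[\pi/2,\infty)$. The atom's reversed solution $z(u)=y(T-u)$ vanishes at $\pi/2$ and is strictly increasing there. For the original measure, the differential inequality of Lemma 1 is therefore strict at small $u>0$, and its overshoot exceeds $1$.

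It remains to derive a contradiction from Eq. (B1), $m>c$ and $\theta\le1$.

### An identity at the resonant frequency

We have $\int Xe^{it}dt=(\mathbb Ee^{i\ell}-1)/i$. Equations (A1) and (B1) then give

$$
\int\rho(t)e^{it}dt=-\left(c+\varepsilon\,\mathbb Ee^{i\ell}\right)=:Re^{it_c}. \tag{B2}
$$

Here $R\ge c-\varepsilon>0$, so $T$ is finite. The function $\rho$ is supported in $[T,T+\pi]$, so we may take $t_c\in(T,T+\pi)$. Moreover, $t_c>\pi$. This is clear if $T\ge\pi$. If $T<\pi$, it follows from $R\sin t_c=-\varepsilon\,\mathbb E\sin\ell<0$.

We bound $R$ from above using the left-hand side of Eq. (B2), and from below using the middle expression. Define

$$
B=\frac{m^2+c^2}{2m}\in[c,m],\qquad\beta=\operatorname{sinc}\frac1{2m},\qquad\beta_1=\operatorname{sinc}\frac1{2B}.
$$

### Upper bound

The first step uses the classical method of touching majorants [14]. We call a function *unimodal* if it is first nondecreasing and then nonincreasing.

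**Lemma 2.** *Let $b$ be $C^1$ and piecewise $C^2$ on $[0,\pi]$, with $b(0)=b'(0)=0$ and $b''+b$ unimodal. Then $\int b\,d\mu\le B\max b$.*

*Proof.* We may assume that $\max b=1$, attained at $\tau_b\in(0,\pi]$. Put

$$
Q(\tau)=\frac{\cos(\tau-\tau_b)-\cos\tau_b}{1-\cos\tau_b}.
$$

Since $c^2+(m-B)^2=B^2$, we have $c\sin\tau_b-(m-B)\cos\tau_b\le B$. By Eq. (B1), this says that $\int Q\,d\mu\le B$. It suffices to show that $D=Q-b\ge0$.

Let $W=D'\sin\tau-D\cos\tau$. Then

$$
(D/\sin\tau)'=W/\sin^2\tau,\qquad W'=(D''+D)\sin\tau .
$$

As $Q''+Q$ is constant, $W$ rises, falls and rises again, some of these stretches possibly being empty. Also $W(0)=W(\tau_b)=0$. Hence, on $[0,\tau_b]$, $W$ is first nonnegative and then nonpositive, so $D/\sin\tau$ is unimodal there.

The initial value of $D/\sin\tau$ is $\cot(\tau_b/2)\ge0$. Its final value is $0$ if $\tau_b<\pi$, and $b'(\pi)\ge0$ if $\tau_b=\pi$. Thus $D\ge0$ on $[0,\tau_b]$.

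If $\tau_b<\pi$, the initial value is positive, so $W$ was negative before returning to zero at $\tau_b$. It is therefore on its last rising stretch. Hence $W\ge0$ and $D\ge0$ beyond $\tau_b$ as well. $\square$

**Lemma 3.** *$R\le R_+$, where $R_+^2=B^2(1-\beta)^2+\beta\beta_1^2$.*

*Proof.* Let $v_0=1/B\le\pi/3$. Define $A>0$ and $w\in(0,\pi/2)$ by $\beta e^{iv_0}-1=iAe^{iw}$. Then $R_+=BA$, and

$$
\beta\cos(v_0-w)=\cos w,\qquad\beta\sin(v_0-w)+\sin w=A . \tag{B3}
$$

*An auxiliary function.* Set $\Phi(v)=\sin(v-w)+\sin w-v\cos w$ for $v\ge0$, and $\Phi=0$ for $v<0$. This function increases on $[0,2w]$ and decreases on $[2w,2\pi]$. By Eq. (B3), it takes a common value $\lambda>0$ at the two positive points $v_0\pm1/(2m)$. Its mean between them is $d=A-v_0\cos w$. Integrating $\Phi\le\lambda+(\Phi-\lambda)_+$ over any interval $J\subset(-\infty,2\pi]$ gives

$$
\int_J\Phi\le\lambda|J|+(d-\lambda)/m . \tag{B4}
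$$

*A test function for $\rho$.* Let $t_1=\max(T,t_c-w)$, and define

$$
\phi(t)=\left[\cos(t-t_c)-\cos w\right]1_{t>t_1},\qquad\Psi(t)=\int_0^t\phi .
$$

We have $\Psi(t)\le\Phi(t-t_c+w)$ everywhere. We have $\Psi\ge0$ on $[0,\pi]$, because $t_c>\pi$. On $(T,T+\pi]$ we have $\cos(t-t_c)\le\cos w+\phi(t)$. Since $\theta\le1$ and $\phi$ vanishes on $[0,T]$,

$$
\begin{aligned}
R-\cos w&\le\int\phi\,(\mu*X)=\int\mathbb E\left[\Psi(\tau+\ell)-\Psi(\tau)\right]d\mu(\tau)\\
&\le\int\mathbb E\,\Psi(\tau+\ell)\,d\mu(\tau).
\end{aligned} \tag{B5}
$$

*Decomposition into intervals.* Let $\tau'$ have law $\mu/m$, let $\ell'$ be an independent copy of $\ell$, and put $J=[\tau',\tau'+\ell')\cap[0,T]$. Equation (A1) says that $p=m\,\mathbb E1_J$. In particular, $m\,\mathbb E|J|=1$, and

$$
\mathbb E\,\Psi(\tau+\ell)=m\,\mathbb E\,b_J(\tau),\qquad b_J(\tau)=\int_J\Psi(\tau+t)\,dt .
$$

Since $J\subset[0,t_1]$, we have $b_J(0)=b_J'(0)=0$.

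The quantity $b_J''+b_J$ is the mass that the signed measure $\phi'+\Psi$ gives to the window $J+\tau$. This measure vanishes before $t_1$ and has a nonnegative atom at $t_1$. After $t_1$, it has the decreasing density $\sin(t_c-t_1)-(t-t_1)\cos w$. As the window slides to the right, its mass is first zero and then jumps up. It is concave while the window contains $t_1$. It then jumps down and keeps decreasing. Hence $b_J''+b_J$ is unimodal.

Lemma 2 and Eq. (B4) now give $\int b_J\,d\mu\le B\left[\lambda|J|+(d-\lambda)/m\right]$. All the arguments of $\Phi$ involved are at most $\pi+w$, as Eq. (B4) requires. Averaging over $J$ in Eq. (B5) yields $R\le\cos w+Bd=BA$. $\square$

It remains to show that $R>R_+$. We distinguish two ranges of $\nu=c/m\in(0,1)$, and use

$$
L\le\frac{2\pi}{3}\nu,\qquad\frac1{2m}=\frac\pi6\nu,\qquad\frac1{2B}=\frac\pi6\,\frac{2\nu}{1+\nu^2}.
$$

### Lower bound for concentrated kernels: $\nu\ge2/3$

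Put $\eta=1-\nu\in(0,1/3]$. Let $U$ be uniform on $[\pi/2,5\pi/6]$, as for the single delay. Then

$$
c+\varepsilon\,\mathbb Ee^{iU}=c\,(1+\varepsilon e^{2\pi i/3})=R_0e^{i\alpha},
$$

where $R_0^2=c^2\varepsilon^2+c^3$, $R_0=0.9341\ldots$ and $\alpha=0.0399\ldots$

We first estimate $R_+$. Concavity gives $\operatorname{sinc}((1-u)\pi/6)\le c\,(1+0.094u)$ for $0\le u\le1$. Since $1-2\nu/(1+\nu^2)\le3\eta/13$, we obtain

$$
\beta\le c\,(1+0.094\eta),\qquad\beta_1\le c\,(1+0.022\eta).
$$

Also $B(1-\beta)\le m(1-\beta)\le c\varepsilon$, because $(1-\operatorname{sinc}u)/u$ increases on $(0,\pi/6]$. Therefore

$$
R_+\le R_0(1+0.047\eta)(1+0.022\eta)\le R_0+0.065\,\eta . \tag{B6}
$$

Next, projecting $c+\varepsilon\,\mathbb Ee^{i\ell}$ on the direction $e^{i\alpha}$ gives

$$
R\ge R_0+\varepsilon\left[\mathbb E\cos(\ell-\alpha)-\mathbb E\cos(U-\alpha)\right]. \tag{B7}
$$

Write $\cos(t-\alpha)=\Lambda(t)-e(t)$, where $\Lambda$ is the affine interpolant at $\pi/2$ and $5\pi/6$. Its slope is $-0.8453\ldots$, and $\mathbb EU-L\ge2\pi\eta/3$. Hence

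$$
\mathbb E\Lambda(\ell)-\mathbb E\Lambda(U)\ge1.77\,\eta .
$$

The remainder $e$ is convex on $[0,\pi/2+\alpha]$ and concave on $[\pi/2+\alpha,\pi]$. Direct evaluation gives $e(0)<0.37$, $e(0.7)<0$, $e'(\pi/2)>0$ and $\Lambda(\pi)<-1$. It follows that:

- $e\ge0$ on $[\pi/2,5\pi/6]$, where its integral is $0.0432\ldots<0.044$;
- $e(t)\le0.37\,(1-t/0.7)_+$ for all other $t\ge0$.

We now use $p(t)\le\mu([0,t])\le m$, together with

$$
\int_\tau^\infty0.37\,(1-t/0.7)_+\,dt\le0.13\,(1-\sin\tau).
$$

Since $U$ has density $c$, and $\int(1-\sin\tau)\,d\mu=m-c\le\tfrac32c\,\eta$, we get

$$
\mathbb Ee(\ell)-\mathbb Ee(U)\le(0.044+0.13)(m-c)\le0.25\,\eta .
$$

Equation (B7) gives $R\ge R_0+1.52\,\varepsilon\eta\ge R_0+0.068\,\eta$. By Eq. (B6), $R>R_+$.

### Lower bound for dispersed kernels: $\nu\le2/3$

Integration by parts gives $\mathbb E(1-\cos\ell)=\int_0^\infty M(t)\cos t\,dt$. The contribution from $t>\pi/2$ equals $\int_{\pi/2}^\infty X(t)(\sin t-1)\,dt\le0$. Put $n=m/2>0.7$. By Eq. (A3) and $L\le1/n$,

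$$
\mathbb E(1-\cos\ell)\le\frac1n\int_0^{\pi/2}e^{-nt}\cos t\,dt=\frac{1+e^{-n\pi/2}/n}{1+n^2}\le\frac{4}{m^2+2}.
$$

The last step is equivalent to $e^{n\pi/2}\ge2n+1/n$. This holds at $n=0.7$, and the left-hand side grows faster from there on.

Hence $R\ge1-4\varepsilon/(m^2+2)$. With $\sigma=\nu^2\le4/9$, this gives

$$
m^2(1-R^2)\le\frac{8\varepsilon}{1+2\sigma/c^2}\le\frac{0.361}{1+2.19\,\sigma}. \tag{B8}
$$

On the other hand,

$$
1-R_+^2=(1-\beta_1^2)+(1-\beta)\left[\beta_1^2-B^2(1-\beta)\right].
$$

For the first term, apply $1-\operatorname{sinc}^2u\ge\frac{u^2}{3}\left(1-\frac{2u^2}{15}\right)$ at $u=1/(m(1+\sigma))$, where $u^2\le\sigma/c^2$. For the second term, Taylor's formula gives $0.041\le m^2(1-\beta)\le1/24$. The bracket is thus at least $c^2-(1+\sigma)^2/96>0.89$. Therefore

$$
m^2(1-R_+^2)\ge\frac{1-0.147\,\sigma}{3(1+\sigma)^2}+0.036 .
$$

Finally, $(1-0.147\sigma)(1+2.19\sigma)\ge(1+\sigma)^2-1.33\,\sigma^2$, and $\sigma/(1+\sigma)^2\le36/169$. So

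$$
(1+2.19\sigma)\,m^2(1-R_+^2)\ge\tfrac13-0.0945\,\sigma+0.036+0.0788\,\sigma>0.362 .
$$

Comparison with Eq. (B8) gives $R>R_+$.

Both ranges contradict Lemma 3, and Theorem 2 follows. $\square$
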